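# A Necessary and Sufficient Condition for Stable Solvability of Generalized Strongly Nonlinear Implicit Quasivariational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine exactly when the set-valued implicit quasivariational inequality of Cho, He, Cao and Huang is solvable, with a uniform global error bound, for all right-hand sides and all convex constraint mappings whose projections have a given Lipschitz constant. The single-valued data are Lipschitz continuous and the set-valued data have closed graphs. Neither monotonicity nor compactness or convexity of their values is assumed. Our condition is local, gives the best constant in the error bound, and yields a linearly convergent algorithm. When the increments of the data are described by a convex set of linear operators, an inequality for the adjoints is sufficient. If the space is finite-dimensional and this set is compact, the inequality is also necessary for mere solvability of the whole class. The existence theorem of Cho, He, Cao and Huang follows under a weaker monotonicity hypothesis and an optimal condition on the constants.

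## 1. Introduction

Existence theorems for quasivariational inequalities without compactness usually rest on strong monotonicity and a contraction argument. Suppose that the operator is $\alpha$-strongly monotone and $L$-Lipschitz, and that the projection onto the constraint set is $\mu$-Lipschitz in the unknown. Noor and Oettli [16] obtained a solution for $\mu<1-\sqrt{1-\alpha^2/L^2}$, and Nesterov and Scrimali [15] for $\mu<\alpha/L$. For translated sets and gradient operators, Wachsmuth [18] reached $\mu<2\sqrt{\alpha L}/(\alpha+L)$. He also showed that the last two bounds are sharp for unique solvability. Such hypotheses remain the basis of recent algorithmic work; see [10].

In 2000, Cho, He, Cao and Huang [3] studied the problem (2.1) below, which contains three set-valued mappings and an implicit constraint $g(u)\in K(u)$. Their main result [3, Theorem 4.2] gives a solution and a convergent iteration by Nadler's method [14]. It requires strong monotonicity of both $g$ and the principal operator, together with a smallness condition.

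In this paper, we replace these sufficient conditions by a characterization. Theorem 4.1 shows that one local scalar condition is equivalent to solvability with a uniform error bound for all constraints with $\mu$-Lipschitz projections. It also shows that translated half-spaces suffice as test constraints. Theorem 4.3 and Corollary 4.4 turn the condition into explicit inequalities for linear operators. Theorem 4.7 contains the existence assertion of [3] and is optimal in its constants. The criterion also applies when $g$ is neither monotone nor injective (Example 4.9).

The method owes several ideas to variational analysis. Characterizations of error bounds by local slopes are due to Ioffe [9] and Azé and Corvellec [1]. Mordukhovich and Outrata [13] gave dual criteria for the local stability of a given finite-dimensional quasivariational inequality. Convex sets of operators replace derivatives in the work of Clarke [4] and Fabian and Preiss [8]. Rank-one obstructions occur in Doyle [6] and in Dontchev, Lewis and Rockafellar [5]. We also use Minty's parametrization of monotone graphs [12]. Our contribution is the exact elimination of the constraint mapping from the criterion, and the resulting existence theorems for nonconvex set-valued data.

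## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space, and give products their Hilbert norm. We write $\hat a=a/\|a\|$ for $a\neq0$, $\hat 0=0$, and $t^+=\max\{t,0\}$. For a nonempty closed convex set $E$, let $P_E$ be the projection onto $E$ and $\mathcal N_E(v)$ the normal cone at $v\in E$.

Throughout, $\rho>0$ and $\mu\ge0$ are fixed, and we make two standing assumptions:

- $T,g:H\to H$ and $N:H\times H\to H$ are Lipschitz continuous.
- $F,G,S:H\to2^H$ have nonempty values and closed graphs.

The second holds for $H$-Lipschitz mappings with nonempty closed values, that is, mappings that are Lipschitz in the Hausdorff metric.

Let $\mathcal K_\mu$ be the class of mappings $K$ with nonempty closed convex values such that
$$\|P_{K(u)}p-P_{K(u')}p\|\le\mu\|u-u'\|\qquad(u,u',p\in H).$$
Given $f\in H$ and $K\in\mathcal K_\mu$, the problem of [3] is to find $u\in H$, $x\in Fu$, $y\in Gu$ and $z\in Su$ such that $g(u)\in K(u)$ and
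$$\langle \rho(Tx-f)-N(y,g(z)),\,v-g(u)\rangle\ge0\qquad\text{for all }v\in K(u).\tag{2.1}$$

Put
$$\Gamma=\{w=(u,x,y,z):x\in Fu,\ y\in Gu,\ z\in Su\},\qquad B(w)=\rho(Tx-f)-N(y,g(z)).$$
The set $\Gamma$ is closed in $H^4$. A point $w\in\Gamma$ solves (2.1) exactly when $g(u)\in K(u)$ and $-B(w)\in\mathcal N_{K(u)}(g(u))$. We denote the solution set by $\Sigma(f,K)$ and define the residual
$$R(w)=\inf\{\|(B(w)+\nu,\ g(u)-v)\|:\ v\in K(u),\ \nu\in\mathcal N_{K(u)}(v)\}.$$

**Special cases.**

(I) If $F=g=I$ and $N=0$, then (2.1) is the classical quasivariational inequality for $T$.

(II) If $K\equiv H$, $T=F=I$, $\rho=1$, $f=0$ and $N(y,z)=y$, then (2.1) is the fixed point problem $u\in Gu$.

(III) Let $\mathcal H_\mu$ consist of the translated half-spaces
$$K(u)=\{v:\langle b,v\rangle\le k(u)\},$$
where $k:H\to\mathbb R$ is $\mu\|b\|$-Lipschitz. We allow $b=0$ and $k=0$, which gives $K\equiv H$. For $b\neq0$ we have $P_{K(u)}p=p-(\langle b,p\rangle-k(u))^+b/\|b\|^2$. Hence $\mathcal H_\mu\subset\mathcal K_\mu$.

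To state our condition, let
$$\mathcal C=\{\zeta=(a,b)\in H\times H:\langle a,b\rangle\ge0\}.$$
For $\zeta\in\mathcal C$ and $w,w'\in\Gamma$, put
$$J_\zeta(w,w')=\langle a,B(w')-B(w)\rangle+\langle b,g(u')-g(u)\rangle+\mu\|b\|\,\|u'-u\|.$$
This quantity depends on neither $f$ nor $K$.

**Definition 2.1.** Let $c>0$. The data satisfy condition $(D_c)$ if
$$\liminf_{\Gamma\ni w'\to w,\ w'\neq w}\frac{J_\zeta(w,w')}{\|w'-w\|}\le-c$$
for every $w\in\Gamma$ and every $\zeta\in\mathcal C$ with $\|\zeta\|=1$. In particular, $\Gamma$ is required to have no isolated points.

Suppose, for example, that $F,G,S$ are single-valued and Lipschitz, and that $g$ and $A(u)=B(u,Fu,Gu,Su)$ are Fréchet differentiable. Then $\|w'-w\|$ is comparable to $\|u'-u\|$. Thus $(D_c)$ holds for some $c>0$ exactly when
$$\inf\{\|A'(u)^*a+g'(u)^*b\|-\mu\|b\|:\ u\in H,\ \zeta\in\mathcal C,\ \|\zeta\|=1\}>0.$$

## 3. Iterative Algorithms

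In this section, we construct the algorithms. We use three standard facts: normal cones are monotone, $2P_E-I$ is nonexpansive, and, for each $t>0$,
$$v\in E\ \text{ and }\ \nu\in\mathcal N_E(v)\quad\Longleftrightarrow\quad v=P_E(v+t\nu).\tag{3.1}$$
The first lemma shows that $R$ is equivalent to the usual projection residual.

**Lemma 3.1.** *Let $R_0(w)=\|g(u)-P_{K(u)}(g(u)-B(w))\|$. Then $R_0\le R\le\sqrt2\,R_0$.*

*Proof.* For the second inequality, take $v=P_{K(u)}(g(u)-B(w))$ and $\nu=g(u)-B(w)-v$.

For the first, take any pair $(v,\nu)$ in the definition of $R$, and put $a=B(w)+\nu$ and $b=g(u)-v$. Then $g(u)-B(w)=v+\nu+b-a$. By (3.1) and the nonexpansiveness of $2P_{K(u)}-I$,
$$R_0(w)\le\tfrac12\|a+b\|+\tfrac12\|a-b\|\le\|(a,b)\|.\qquad\square$$

**Lemma 3.2** (Ekeland [7])**.** *Let $\psi$ be continuous and bounded below on a complete metric space $(X,d)$. Given $w\in X$ and $k>0$, there is $\bar w\in X$ such that $\psi(\bar w)+kd(\bar w,w)\le\psi(w)$ and $\psi(w')\ge\psi(\bar w)-kd(w',\bar w)$ for all $w'\in X$.*

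We say that $(S_c)$ holds if, for all $w\in\Gamma$, $\zeta\in\mathcal C$ and $h>0$, there is $w'\in\Gamma$ with
$$\|w'-w\|\le h,\qquad J_\zeta(w,w')\le-c\,h\,\|\zeta\|.\tag{3.2}$$

**Lemma 3.3.** *Condition $(S_c)$ implies $(D_c)$. Condition $(D_c)$ implies $(S_{c_1})$ for every $c_1\in(0,c)$.*

*Proof.* The first assertion follows on letting $h\to0$ in (3.2).

For the second, we may assume $\|\zeta\|=1$. Suppose that $\psi=J_\zeta(w,\cdot)>-c_1h$ on the complete set $X=\{w'\in\Gamma:\|w'-w\|\le h\}$. Apply Lemma 3.2 with $c_1<k<c$. Since $\psi(w)=0$, we get $\|\bar w-w\|<c_1h/k<h$.

Every $w'\in\Gamma$ near $\bar w$ therefore lies in $X$. The triangle inequality gives
$$J_\zeta(\bar w,w')\ge\psi(w')-\psi(\bar w)\ge-k\|w'-\bar w\|,$$
which contradicts $(D_c)$ at $\bar w$. $\square$

Assume now that $(S_{c_1})$ holds. Let $\Lambda$ be a Lipschitz constant of $w\mapsto(B(w),g(u))$, and put $M=\Lambda+2\mu$. Choose $\lambda\in(0,1)$ so small that
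$$c_2:=c_1-\lambda\left(c_1+\mu+M+\tfrac12M^2\right)>0.\tag{3.3}$$

**Algorithm 3.1.** Choose $w_0\in\Gamma$, $v_0\in K(u_0)$ and $\nu_0\in\mathcal N_{K(u_0)}(v_0)$. Given $(w_n,v_n,\nu_n)$, compute
$$a_n=B(w_n)+\nu_n,\qquad b_n=g(u_n)-v_n,\qquad r_n=\|(a_n,b_n)\|,$$
$$d_n=a_n-b_n,\qquad j_n=\|a_n-b_n\|-\|a_n+b_n\|.$$
If $r_n=0$, keep all later iterates constant. Otherwise take one of the following steps.

*Step A, if $j_n>\lambda r_n$.* Put $w_{n+1}=w_n$ and
$$p_n=v_n+\nu_n-\tfrac12j_n\hat d_n,\qquad v_{n+1}=P_{K(u_n)}p_n,\qquad\nu_{n+1}=p_n-v_{n+1}.$$

*Step B, if $j_n\le\lambda r_n$.* Put
$$\zeta_n=\left(a_n-\tfrac12j_n^+\hat d_n,\ b_n+\tfrac12j_n^+\hat d_n\right).$$
Choose $w_{n+1}\in\Gamma$ satisfying (3.2) with $w=w_n$, $\zeta=\zeta_n$, $h=\lambda r_n$ and $c=c_1$. Then put
$$v_{n+1}=P_{K(u_{n+1})}(v_n+\nu_n/\lambda),\qquad\nu_{n+1}=\nu_n+\lambda(v_n-v_{n+1}).$$

The components of $\zeta_n$ have sum $a_n+b_n$, and their difference has norm $\min\{\|a_n-b_n\|,\|a_n+b_n\|\}$. Hence in Step B,
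$$\zeta_n\in\mathcal C,\qquad\|\zeta_n-(a_n,b_n)\|\le\lambda r_n,\qquad(1-\lambda)r_n\le\|\zeta_n\|\le r_n.\tag{3.4}$$
In particular, $w_{n+1}$ exists. Both steps preserve the relation $\nu_n\in\mathcal N_{K(u_n)}(v_n)$, and each uses one projection.

In general, Step B requires the approximate minimization of a scalar function on a ball of $\Gamma$. In the applications below it takes the following direct form.

**Algorithm 3.2.** Suppose that we have constants $C,m>0$ and a unit vector $e(\zeta)$ for each $\zeta\in\mathcal C\setminus\{0\}$. Suppose also that, for every $w\in\Gamma$ and $s>0$, a selection rule gives $w'\in\Gamma$ with
$$u'=u-s\,e(\zeta),\qquad\|w'-w\|\le Cs,\qquad J_\zeta(w,w')\le-ms\|\zeta\|.\tag{3.5}$$
Then $(S_{m/C})$ holds. Run Algorithm 3.1 with $c_1=m/C$, using this rule in Step B with $s=\lambda r_n/C$.

## 4. Existence and Convergence Theorems

We first prove the characterization and then derive explicit conditions from it.

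**Theorem 4.1.** *Under the standing assumptions, the following are equivalent for each $c>0$.*

(i) *Condition $(D_c)$ holds.*

(ii) *For every $f\in H$ and $K\in\mathcal K_\mu$, the problem (2.1) has a solution, and*
$$\operatorname{dist}(w,\Sigma(f,K))\le R(w)/c\qquad\text{for all }w\in\Gamma.\tag{4.1}$$

(iii) *The assertion in (ii) holds for every $f\in H$ and $K\in\mathcal H_\mu$.*

*Moreover, suppose that $(S_{c_1})$ holds, as it does under (i) for every $c_1\in(0,c)$. Then, for every $f\in H$ and $K\in\mathcal K_\mu$, the sequences $u_n,x_n,y_n,z_n$ of Algorithm 3.1 converge strongly to a solution $w^*$, and*
$$\|w_n-w^*\|\le\frac{q^nr_0}{c_2},\qquad q=\max\left\{\sqrt{1-\lambda^2/4},\ 1-\lambda c_2\right\}<1.\tag{4.2}$$

*Proof.* We begin with the algorithm. Suppose that $r_n>0$. Drop the index $n$, and write $\Delta$ for the increment from $n$ to $n+1$.

In Step A we have $\Delta v+\Delta\nu=-\frac12j\hat d$ and $\langle\Delta v,\Delta\nu\rangle\ge0$. Thus $\|\Delta\nu-\Delta v\|\le j/2$. Since $\Delta a=\Delta\nu$ and $\Delta b=-\Delta v$,
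$$\|a_{n+1}-b_{n+1}\|=\|a-b\|-j/2,\qquad\|a_{n+1}+b_{n+1}\|\le\|a+b\|+j/2.$$
Both right-hand sides equal $\frac12(\|a-b\|+\|a+b\|)$. The parallelogram law gives
$$r_{n+1}^2\le\tfrac14(\|a-b\|+\|a+b\|)^2=r^2-j^2/4\le(1-\lambda^2/4)r^2.\tag{4.3}$$

In Step B, (3.1) gives $v=P_{K(u)}(v+\nu/\lambda)$. Since $K\in\mathcal K_\mu$,
$$\|\Delta v\|\le\mu\|\Delta u\|,\qquad\|\Delta\nu\|\le\lambda\mu\|\Delta u\|.$$
The increment of $(a,b)$ is $\omega=(\Delta B+\Delta\nu,\ \Delta g-\Delta v)$, so $\|\omega\|\le M\lambda r$. By (3.2) and (3.4),
$$\langle\zeta_n,\omega\rangle\le J_{\zeta_n}(w_n,w_{n+1})+\lambda\mu\|\zeta_n\|\,\|\Delta u\|\le-c_1\lambda(1-\lambda)r^2+\mu\lambda^2r^2.$$
Also, $\langle(a,b)-\zeta_n,\omega\rangle\le M\lambda^2r^2$. It follows from (3.3) that
$$r_{n+1}^2=r^2+2\langle(a,b),\omega\rangle+\|\omega\|^2\le(1-2\lambda c_2)r^2.$$
Therefore
$$r_{n+1}\le(1-\lambda c_2)r_n,\qquad\|w_{n+1}-w_n\|\le\lambda r_n\le(r_n-r_{n+1})/c_2.\tag{4.4}$$

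By (4.3) and (4.4), $r_n\le q^nr_0$. Since Step A does not change $w_n$,
$$\sum_{k\ge n}\|w_{k+1}-w_k\|\le r_n/c_2.$$
Hence $w_n$ converges to some $w^*\in\Gamma$, and (4.2) holds.

As $r_n\to0$, we have $v_n\to g(u^*)$ and $\nu_n\to-B(w^*)$. The mapping $(u,p)\mapsto P_{K(u)}p$ is continuous, so we may pass to the limit in $v_n=P_{K(u_n)}(v_n+\nu_n)$. By (3.1), $w^*\in\Sigma(f,K)$.

(i) ⇒ (ii). By Lemma 3.3, the preceding argument applies with any $c_1\in(0,c)$. It gives a solution within distance $r_0/c_2$ of $w_0$. Let $\lambda\to0$ and $c_1\to c$, and take the infimum over $(v_0,\nu_0)$. This gives (4.1).

(ii) ⇒ (iii). This follows from $\mathcal H_\mu\subset\mathcal K_\mu$.

(iii) ⇒ (i). Fix $w\in\Gamma$, a unit vector $\zeta=(a,b)\in\mathcal C$, and $t>0$. Choose $f$ so that $B(w)=ta$, and define $K\in\mathcal H_\mu$ by
$$K(u')=\{v:\langle b,v-g(u)\rangle+t\|b\|^2+\mu\|b\|\,\|u'-u\|\le0\}.$$
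The pair $v=g(u)-tb$, $\nu=0$ shows that $R(w)\le t$. Thus, for any $c'\in(0,c)$, there is a solution $w'$ with $\|w'-w\|\le t/c'$.

Every normal vector of $K(u')$ is a nonnegative multiple of $b$. Since $\langle a,b\rangle\ge0$, we get $\langle a,B(w')\rangle\le0$. Together with $g(u')\in K(u')$, this yields
$$J_\zeta(w,w')\le-t\|a\|^2-t\|b\|^2=-t\le-c'\|w'-w\|.$$
In particular, $w'\ne w$. Letting $t\to0$ and then $c'\to c$ proves $(D_c)$. $\square$

Next we show that, for a convex class of increments, it suffices to examine linear problems.

**Definition 4.2.** Let $\mathcal A$ be a nonempty convex set of pairs $(P,Q)$ of bounded linear operators on $H$. The data are *$\mathcal A$-admissible* if there is $C>0$ with the following property. For all $w\in\Gamma$ and $u'\in H$, there are $w'=(u',x',y',z')\in\Gamma$ and $(P,Q)\in\mathcal A$ such that
$$\|w'-w\|\le C\|u'-u\|,\qquad B(w')-B(w)=P(u'-u),\qquad g(u')-g(u)=Q(u'-u).$$
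The pair $(P,Q)$ may depend on $w$ and $u'$.

**Theorem 4.3.** *Put*
$$m=\inf\{\|P^*a+Q^*b\|-\mu\|b\|:\ (P,Q)\in\mathcal A,\ \zeta\in\mathcal C,\ \|\zeta\|=1\}.$$

(a) *If $m>0$, then all $\mathcal A$-admissible data satisfy $(D_{m/C})$. Hence (2.1) is solvable for all $f\in H$ and $K\in\mathcal K_\mu$, and Algorithm 3.2 converges linearly.*

(b) *Suppose that $\|P^*a+Q^*b\|\le\mu\|b\|$ for some $(P,Q)\in\mathcal A$ and some $\zeta\in\mathcal C\setminus\{0\}$, as happens when $m<0$. If $g=Q$ and $B(w)=Pu-\rho f$ on $\Gamma$, then (2.1) has no solution for some $f\in H$ and $K\in\mathcal H_\mu$.*

(c) *If $\dim H<\infty$ and $\mathcal A$ is compact, then (2.1) is solvable for all $\mathcal A$-admissible data, all $f\in H$ and all $K\in\mathcal K_\mu$ if and only if $m>0$.*

*Proof.* (a) Let $\zeta\in\mathcal C\setminus\{0\}$. Let $p$ be the element of least norm in the closure of the convex set $\{P^*a+Q^*b:(P,Q)\in\mathcal A\}$, and put $e(\zeta)=\hat p$. The characterization of the projection gives
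$$\langle P^*a+Q^*b,e(\zeta)\rangle\ge\|p\|\ge\mu\|b\|+m\|\zeta\|\qquad\text{for all }(P,Q)\in\mathcal A.$$
Definition 4.2 with $u'=u-se(\zeta)$ now gives (3.5). Apply Lemma 3.3 and Theorem 4.1.

(b) Put $p=P^*a+Q^*b$ and $f=-a/\rho$, and let
$$K(u)=\{v:\langle b,v\rangle\le\langle p,u\rangle-\|b\|^2\}.$$
Since $\|p\|\le\mu\|b\|$, we have $K\in\mathcal H_\mu$. As in the proof of Theorem 4.1, a solution would satisfy
$$\langle a,Pu+a\rangle\le0,\qquad\langle b,Qu\rangle-\langle p,u\rangle+\|b\|^2\le0.$$
Adding these inequalities gives $\|\zeta\|^2\le0$, a contradiction.

(c) Sufficiency is (a). If $m\le0$, the infimum is attained, and (b) applies to the admissible data $F=I$, $T=P/\rho$, $g=Q$, $N=0$ and $G=S=0$. $\square$

**Corollary 4.4.** *Let $A,T,g,N_1,N_2$ be bounded linear operators, and let $N(y,z)=N_1y+N_2z$. Consider all $F=A+F_0$, $G$ and $S$ such that $F_0,G,S$ have nonempty closed values and are $H$-Lipschitz with constants $\eta,\sigma,\varepsilon\ge0$. Put*
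$$\Theta(a,b)=\|\rho A^*T^*a+g^*b\|-\mu\|b\|-\rho\eta\|T^*a\|-\sigma\|N_1^*a\|-\varepsilon\|g^*N_2^*a\|.$$

(a) *If $\Theta$ has a positive infimum on the unit vectors of $\mathcal C$, then (2.1) is solvable for all such data, all $f\in H$ and all $K\in\mathcal K_\mu$. Algorithm 3.2 converges linearly when $e(\zeta)$ is the direction of $\rho A^*T^*a+g^*b$.*

(b) *If $\Theta(\zeta)\le0$ for some $\zeta\in\mathcal C\setminus\{0\}$, then (2.1) has no solution for some such data with linear $F_0,G,S$, some $f\in H$ and some $K\in\mathcal H_\mu$.*

*In finite dimensions these two cases are exhaustive.*

*Proof.* Take
$$\mathcal A=\{(\rho T(A+E_1)-N_1E_2-N_2gE_3,\ g):\ \|E_1\|\le\eta,\ \|E_2\|\le\sigma,\ \|E_3\|\le\varepsilon\}.$$
As the operators $E_i$ vary, $P^*a+Q^*b$ fills the closed ball with center $\rho A^*T^*a+g^*b$ and radius
$$\rho\eta\|T^*a\|+\sigma\|N_1^*a\|+\varepsilon\|g^*N_2^*a\|.$$
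Thus (b) follows from Theorem 4.3(b) with $F_0=E_1$, $G=E_2$ and $S=E_3$.

For (a), increase $\eta,\sigma,\varepsilon$ slightly, keeping the infimum positive. We can then choose increments of $F_0,G,S$ bounded by these constants times $\|u'-u\|$. Each such increment equals $E_i(u'-u)$ for an operator $E_i$ of rank at most one with the required norm bound. So the data are $\mathcal A$-admissible, and Theorem 4.3(a) applies. $\square$

**Remark 4.5.** An $\alpha$-strongly monotone, $L$-Lipschitz gradient has the form $kI+F_0$, where $k=(L+\alpha)/2$ and $F_0$ is Lipschitz with constant $\eta=(L-\alpha)/2$; see [18, Lemma 3.4]. For $T=g=I$, $\rho=1$ and $N=0$, we have on $\mathcal C$
$$\Theta(a,b)\ge\sqrt{k^2\|a\|^2+\|b\|^2}\,\left(1-\sqrt{\mu^2+\eta^2/k^2}\right).$$
Thus Corollary 4.4 gives existence under Wachsmuth's bound $\mu<2\sqrt{\alpha L}/(\alpha+L)$. It does so for every $K\in\mathcal K_\mu$, and also for nonconvex set-valued $F_0$.

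We now return to the setting of [3]. There $F$ is $H$-Lipschitz, and
$$\langle Tx'-Tx,u'-u\rangle\ge\alpha\|u'-u\|^2\tag{4.5}$$
for all $x\in Fu$ and $x'\in Fu'$. (The printed statement names $G$ here, but its proof uses $F$.) Such hypotheses force $T\circ F$ to be single-valued; see Liu and Li [11]. We use a weaker requirement, modeled on the relaxed one-sided Lipschitz condition studied in [2, 17].

**Definition 4.6.** The mapping $F$ is *$(\alpha,\eta)$-relaxed monotone with respect to $T$* if, for all $\eta'>\eta$, $u,u'\in H$ and $x\in Fu$, some $x'\in Fu'$ satisfies both (4.5) and $\|x'-x\|\le\eta'\|u'-u\|$.

The hypotheses of [3] imply this property. For $T=I$ it also holds, with $\alpha=\eta=1$, for $Fu=u+E$, where $E$ is any nonempty closed set.

**Theorem 4.7.** *Let $\alpha,\beta,\gamma,\delta,\eta,\sigma,\varepsilon,\tau,\xi$ be positive. Assume the following.*

- *$T$ is $\beta$-Lipschitz, and $g$ is $\gamma$-Lipschitz and $\delta$-strongly monotone.*
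- *$N$ is Lipschitz in its two arguments with constants $\tau$ and $\xi$.*
- *$G$ and $S$ are $H$-Lipschitz with constants $\sigma$ and $\varepsilon$.*
- *$F$ is $(\alpha,\eta)$-relaxed monotone with respect to $T$.*

*Put $L=\beta\eta$ and $\ell=\tau\sigma+\xi\gamma\varepsilon$, and define*
$$\omega_1=\arccos\frac\alpha L,\qquad\omega_2=\arccos\frac\delta\gamma,\qquad\omega_3=\arcsin\min\Big\{1,\frac\mu\gamma\Big\},\qquad\omega_4=\arcsin\min\Big\{1,\frac\ell{\rho L}\Big\}.$$
*If*
$$\omega_1+\omega_2+\omega_3+\omega_4<\pi/2,\tag{4.6}$$
*then (2.1) is solvable for all $f\in H$ and $K\in\mathcal K_\mu$, the bound (4.1) holds for some $c>0$, and Algorithm 3.2 converges linearly.*

*Conversely, for any constants with $\alpha\le L$ and $\delta\le\gamma$ that violate (4.6), there are data in $\mathbb R^2$ satisfying these hypotheses for which (2.1) has no solution.*

*Proof.* Since (4.6) is strict, we may increase $\eta,\sigma,\varepsilon$ slightly. Given $w\in\Gamma$ and $u'\in H$, we can then choose $w'\in\Gamma$ satisfying (4.5) and
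$$\|x'-x\|\le\eta\|u'-u\|,\qquad\|y'-y\|\le\sigma\|u'-u\|,\qquad\|z'-z\|\le\varepsilon\|u'-u\|.$$
Put
$$C=\sqrt{1+\eta^2+\sigma^2+\varepsilon^2},\qquad2\kappa=\pi/2-\sum_i\omega_i,\qquad\chi=\omega_2+\omega_3+\kappa.$$
For $\zeta=(a,b)\in\mathcal C\setminus\{0\}$, let $e=e(\zeta)$ be the direction of $\cos\chi\,\hat a+\sin\chi\,\hat b$.

If $a,b\ne0$ and $t=\langle\hat a,\hat b\rangle\ge0$, then
$$\langle e,\hat a\rangle=\frac{\cos\chi+t\sin\chi}{\sqrt{1+2t\sin\chi\cos\chi}}\ge\cos\chi,$$
and likewise $\langle e,\hat b\rangle\ge\sin\chi$. If one of $a,b$ vanishes, then $e$ is the direction of the other.

Suppose that $\langle p,e\rangle\ge\alpha$ and $\|p\|\le L$, and that $a\neq0$ makes an angle $\vartheta\le\chi$ with $e$. Decomposing along $e$ gives
$$\langle p,\hat a\rangle\ge\alpha\cos\vartheta-\sqrt{L^2-\alpha^2}\,\sin\vartheta\ge L\cos(\chi+\omega_1)=L\sin(\omega_4+\kappa).$$
Take $u'=u-se$ and apply this to $p=(Tx-Tx')/s$. The same argument for $p=(g(u)-g(u'))/s$ gives $\langle p,\hat b\rangle\ge\gamma\sin(\omega_3+\kappa)$ when $b\neq0$. The increment of the $N$ term has norm at most $\ell s$. Hence
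$$J_\zeta(w,w')\le-s\big[\rho L\sin(\omega_4+\kappa)-\ell\big]\|a\|-s\big[\gamma\sin(\omega_3+\kappa)-\mu\big]\|b\|.$$
Both brackets are positive, so (3.5) holds with $m$ equal to the smaller one. Lemma 3.3 and Theorem 4.1 complete the first part.

For the converse, choose $\omega_i'\in[0,\omega_i]$ with sum $\pi/2$. In $H=\mathbb C$, let
$$Tu=\beta u,\qquad Fu=Au=\eta e^{i\omega_1'}u,\qquad g(u)=\gamma e^{-i\omega_2'}u,\qquad N(y,z)=\tau y+\xi z.$$
These mappings satisfy the hypotheses. Put $a=\cos\omega_3'/(\rho L)$ and $b=i\cos\omega_4'/\gamma$. Then $(a,b)\ne0$, $\langle a,b\rangle=0$, and
$$\|\rho A^*T^*a+g^*b\|=\big|\cos\omega_3'\,e^{i\omega_4'}-\cos\omega_4'\,e^{-i\omega_3'}\big|=\sin(\omega_3'+\omega_4')\le\ell\|a\|+\mu\|b\|.$$
Corollary 4.4(b), with $F_0=0$ and its Lipschitz constant taken as zero, supplies $G,S,K$ and $f$ for which there is no solution. $\square$

**Remark 4.8.** Put $d_1=|1-\rho Le^{i\omega_1}|$ and $d_2=|1-\gamma e^{i\omega_2}|$. The condition on the constants in [3, Theorem 4.2] gives
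$$d_1+2d_2+\mu+\ell<1.$$
The disc with center $\gamma e^{i\omega_2}$ and radius $\mu$ lies in the disc with center $1$ and radius $d_2+\mu<1$. Comparing the largest arguments on these discs gives $\omega_2+\omega_3\le\arcsin(d_2+\mu)$. Similarly, $\omega_1+\omega_4\le\arcsin(d_1+\ell)$. Since $(d_1+\ell)^2+(d_2+\mu)^2<1$, condition (4.6) follows.

The improvement is strict, since the condition of [3] already excludes $g=2I$. For $g=I$ and $\ell\to0$, condition (4.6) becomes the bound $\mu<\alpha/L$ of [15].

**Example 4.9.** Theorem 4.1 also applies without monotonicity. Let $H=\mathbb C$ and let $k\ge2$ be an integer. Put $T=I$, $\rho=1$ and
$$F(u)=g(u)=u^k/|u|^{k-1},\qquad g(0)=0.$$
The mapping $g$ is $k$-Lipschitz and is neither monotone nor injective. Let $N,G,S$ be as in Theorem 4.7, and suppose that $\ell^2+\mu^2<1$, where $\ell=\tau\sigma+\xi k\varepsilon$. Increase $\sigma,\varepsilon$ slightly, preserving this inequality.

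The mapping $g$ preserves the modulus and multiplies the argument by $k$. By the law of cosines, every $p\in\mathbb C$ has a preimage $u'$ with $|u'-u|\le|p-g(u)|$. Given $\zeta\in\mathcal C\setminus\{0\}$ and $s>0$, take $p=g(u)-s(a+b)/|a+b|$, and choose $y',z'$ as in the proof of Theorem 4.7. Then $\|w'-w\|\le Cs$ with $C=\sqrt{2+\sigma^2+\varepsilon^2}$, and
$$J_\zeta(w,w')\le-s|a+b|+s(\ell|a|+\mu|b|)\le-s\left(1-\sqrt{\ell^2+\mu^2}\right)\|\zeta\|.$$
Hence $(S_c)$ holds for some $c>0$, and (2.1) is solvable for every $f$ and every $K\in\mathcal K_\mu$. When $N=0$, $K\equiv H$ and $f\neq0$, the solutions have exactly $k$ different components $u$.

**Remark 4.10.** The necessity in Theorem 4.1 concerns a uniform error bound over the whole class of constraints; an individual problem may be solvable without $(D_c)$. Theorem 4.3 leaves undecided the case where $m=0$ and the infimum is not attained. Our convergence statements concern Algorithms 3.1 and 3.2 above, and we do not assert that the iteration of [3] converges under the weaker hypotheses.
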